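\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\spn}{span}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}
\begin{frontmatter}
\title{Counting Rhapsodic Integer Matrices of Fixed Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For fixed $h\ge1$ and $n\to\infty$, we give an asymptotic formula for the number of $n\times n$ matrices which, together with their inverses, have all entries in $\{-h,\dots,h\}$. For $h=1$ the number is asymptotic to $C\,3^{n^2/4}(n!)^2(4/3)^ne^{\sqrt{12n}}/\sqrt n$, where $C$ is explicit and depends only on the parity of $n$. All but an exponentially small fraction of these matrices are, up to signed permutations of rows and columns, products of three block shears, the outer two of which are given by partial matchings.
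\end{abstract}
\end{frontmatter}

\section{Introduction}

Many constructions in linear algebra produce integer matrices of small \textsl{height}, the height being the largest absolute value of an entry. Inversion usually spoils this. The inverse need not be an integer matrix, and when it is, its height can be enormous. While studying linearizations of matrix polynomials, Chan, Corless, Gonzalez-Vega, Sendra and Sendra~\cite{source} found an exception. The Mandelbrot matrices have entries $0$ and $-1$, and their inverses have entries $0$ and $\pm1$. Families with entries from a fixed finite set are called Bohemian, and those authors gave the name \textsl{rhapsody} to the property of having a Bohemian inverse of the same height.

Their proof is an induction tailored to one family, and it leaves one wondering what company that family keeps. How many matrices have rhapsody? What does a typical one look like?

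We answer both questions for integer matrices of fixed height and large dimension. Fix an integer $h\ge1$ and put
\[
Q=\{-h,\dots,h\},\qquad q=2h+1,\qquad \theta=1-1/q .
\]
Let $\cR=\cR_h(n)$ be the set of invertible $A\in Q^{n\times n}$ with $A^{-1}\in Q^{n\times n}$. We will show that, as $n\to\infty$,
\begin{equation}\label{eq:main}
|\cR|\sim e^{-1-\frac1{2h}-\frac1{4h^2}}\Bigl(\sum_{t\in\ZZ+n/2}q^{-t^2}\Bigr)\,
q^{n^2/4}\,(n!)^2\,(2\theta)^n\,\frac{e^{\sqrt{8n/\theta}}}{\pi\sqrt{8n/\theta}}\>.
\end{equation}
The formula comes from a structure theorem. Almost every member of $\cR$ is what we call a \textsl{twinned shear}. Typically it is a dense matrix in which nearly every row has a twin, equal to it up to sign in all but at most two positions, and likewise for the columns.

Earlier counts that we know of concern other regimes. Finch~\cite{finch} classifies small unimodular matrices with small inverses and no zero entries. Bohemian generalized inverses of structured matrices are described and counted in~\cite{inner,csr}. When the dimension is fixed and the height grows, the problem is one of counting lattice points in a Lie group; see~\cite{drs,mauc}. Browning, Kalinin, Ostafe, Schindler and Wurzinger~\cite{browning} count factorizations into two matrices of bounded height in that regime, and use the shears of the next section for a lower bound. For fixed height and growing dimension we know of no earlier determination even of the leading term of $\log|\cR|$.

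Our overall plan (a rough count, then stability, then the removal of small defects) is the one familiar from the enumeration of partial orders~\cite{kr} and its successors. The rough count combines the container idea of Kleitman and Winston~\cite{kw} with the reverse Minkowski theorem of Regev and Stephens-Davidowitz~\cite{rsd}. We also use an inequality of Hal\'asz type~\cite{halasz}, as Ferber, Jain and Zhao~\cite{fjz} did to bound the number of Hadamard matrices.

\section{The Basic Idea}\label{sec:idea}

Let $u+v=n$. For a $u\times v$ matrix $Z$ and a $v\times u$ matrix $\sigma$, put
\[
U(Z)=\mat{I&Z\\0&I},\qquad L(\sigma)=\mat{I&0\\ \sigma&I}.
\]
We index the first block by $\alpha\in\{1,\dots,u\}$ and the second by $\beta\in\{u+1,\dots,n\}$. Since $U(Z)^{-1}=U(-Z)$, the \textsl{shear} $U(Z)$ lies in $\cR$ for every $Z\in Q^{u\times v}$. This already gives $q^{\lfloor n^2/4\rfloor}$ matrices, and one might guess that their signed permutations account for nearly everything.

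That guess is wrong. For $u=v$, consider
\[
\mat{I+Z&Z\\2I+Z&I+Z}^{-1}=\mat{I+Z&-Z\\-2I-Z&I+Z}.
\]
Only the diagonal of $Z$ has lost any freedom, which costs a factor $e^{O(n)}$. But the rows now come in pairs, and so do the columns, and the choice of these pairings gains a factor of roughly $n!$. Here is the general form.

\begin{definition}
A \textbf{matching} is a $v\times u$ zero-one matrix with at most one $1$ in each row and column. A \textbf{pattern} $\fp=(u,\sigma,\tau,P_1,P_2)$ consists of an integer $u$ with $n/3\le u\le 2n/3$, two matchings, and two $n\times n$ signed permutation matrices. A \textbf{twinned shear} with this pattern is a matrix
\[
P_1\,L(\sigma)\,U(Z)\,L(\tau)\,P_2,\qquad Z\in\ZZ^{u\times v}.
\]
\end{definition}

Write $|\sigma|$ for the number of ones in $\sigma$, and $|\sigma\cap\tau|$ for the number shared by $\sigma$ and $\tau$. Put $\kappa=(1-2/q)/\theta^2=1-1/(4h^2)$.

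\begin{lemma}\label{lem:twin}
A twinned shear has the same height as its inverse. It lies in $\cR$ if and only if
\begin{equation}\label{eq:box}
-h\le z_{\alpha\beta}\le h-\sigma_{\beta\alpha}-\tau_{\beta\alpha}
\end{equation}
for all $\alpha,\beta$. The number of twinned shears in $\cR$ with pattern $\fp$ is
\[
w(\fp)=q^{uv}\,\theta^{|\sigma|+|\tau|}\,\kappa^{|\sigma\cap\tau|}\ \ge\ q^{uv}e^{-n}.
\]
\end{lemma}
\begin{proof}
We have
\[
L(\sigma)U(Z)L(\tau)=\mat{I+Z\tau&Z\\ \sigma+\tau+\sigma Z\tau&I+\sigma Z}.
\]
Apart from possible zeros and ones, the entries are exactly the numbers $z_{\alpha\beta}+j$ with $0\le j\le\sigma_{\beta\alpha}+\tau_{\beta\alpha}$. The inverse is obtained by exchanging $\sigma$ and $\tau$ and negating the off-diagonal blocks. This gives the first two claims and the formula for $w(\fp)$. Finally $1-j/q\ge3^{-j/2}$ for $j=0,1,2$, and $|\sigma|+|\tau|\le n$.
\end{proof}

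These families are large because inversion is an affine map on each of them. We give such families a name.

\begin{definition}
For an invertible real matrix $A_0$ and a subspace $W\subseteq\RR^n$, the \textbf{flat} $F(A_0,W)$ is the set of matrices $A_0+N$ with $NW=0$ and $N\RR^n\subseteq A_0W$.
\end{definition}

Here $NA_0^{-1}N=0$, so $(A_0+N)^{-1}=A_0^{-1}-A_0^{-1}NA_0^{-1}$. Any member of a flat can serve as $A_0$. Multiplication on either side by a fixed invertible matrix takes flats to flats.

We will need coordinates on a flat. Choose sets $\cI_1$ and $\cI_2$ of coordinates onto which $A_0W$ and $W^\perp$, respectively, project bijectively. Let $X'$ and $Y'$ be the basis matrices of these two spaces that have identity matrices in those rows. Put $X=A_0^{-1}X'$ and $Y=A_0^{-T}Y'$, so that
\begin{equation}\label{eq:four}
A_0X=X',\qquad A_0^TY=Y',\qquad Y^TX'=Y'^TX=0 .
\end{equation}
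A member $A$ of the flat is determined by its submatrix $H$ in rows $\cI_1$ and columns $\cI_2$, and
\begin{equation}\label{eq:param}
A=\text{constant}+X'HY'^T,\qquad A^{-1}=\text{constant}-XHY^T .
\end{equation}
Thus a flat contains at most $q^{\dim W\cdot\dim W^\perp}\le q^{n^2/4}$ points of $Q^{n\times n}$. This is Odlyzko's observation~\cite{odlyzko}. The next lemma tells us how to recognize a flat.

\begin{lemma}\label{lem:flat}
Suppose that the members of a set of invertible matrices all have the same restriction to $W$, and that their inverses all have the same columns modulo $W$. Then the set lies in $F(A_0,W)$, for any member $A_0$.
\end{lemma}
\begin{proof}
We have $(A-A_0)W=0$ and $A-A_0=A_0(A_0^{-1}-A^{-1})A$.
\end{proof}

The idea, then, is to cover $\cR$ by few flats, and to show that only the flats of twinned shears are full enough to matter.

\section{The Main Theorems}

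From now on $n$ is large, and constants depend only on $h$ unless we say otherwise. Theorem~\ref{thm:cover} provides the cover. Its proof uses the reverse Minkowski theorem~\cite[Theorem 1.2]{rsd}: if every sublattice of a lattice $\Gamma\subset\RR^n$ has determinant at least $1$, then $\sum_{y\in\Gamma}\exp(-100\pi(\log n+2)^2\|y\|^2)\le3/2$. For such a lattice, of any rank, it follows that
\begin{equation}\label{eq:rm}
\#\{y\in\Gamma:\|y\|\le R\}\le 2\exp\bigl(O(R^2\log^2n)\bigr).
\end{equation}

\begin{theorem}\label{thm:cover}
For fixed $h$, the set $\cR$ is covered by $e^{o(n^2)}$ flats.
\end{theorem}
\begin{proof}
Put $s=\log^2n$ and $\nu=\lceil\sqrt{\log n}\,\rceil$. For a sublattice $M\subseteq\ZZ^n$ let
\[
f(M)=\rank M\cdot\log s-\log\det M .
\]
Then $f(0)=0$ and $f\le n\log s$. Because $(\det M)^2$ is a positive integer, $f$ takes only finitely many nonnegative values. The standard determinant inequality behind the canonical filtration of a lattice~\cite{grayson} says that
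\begin{equation}\label{eq:super}
f(M+M')+f(M\cap M')\ge f(M)+f(M').
\end{equation}

Let $A\in\cR$ have rows $a_i$, and let $A^{-1}$ have columns $b_k$. For $\cJ\subseteq\{1,\dots,n\}$ let $\Lambda_\cJ$ be the lattice of integer vectors orthogonal to all $b_k$ with $k\in\cJ$. By~\eqref{eq:super} there is a largest sublattice $M_\cJ\subseteq\Lambda_\cJ$ maximizing $f$, and it is primitive. If $\cJ'\supseteq\cJ$ then $f(M_\cJ\cap M_{\cJ'})\le f(M_{\cJ'})$, so~\eqref{eq:super} gives $f(M_\cJ+M_{\cJ'})\ge f(M_\cJ)$. Hence $M_{\cJ'}\subseteq M_\cJ$.

Choose $\cJ$ to minimize $f(M_\cJ)+\rank M_\cJ+\nu|\cJ|$. Comparison with the empty set gives $|\cJ|\le n(1+\log s)/\nu=o(n)$. Record $\cJ$ and the vectors $a_k,b_k$ for $k\in\cJ$. There are $e^{o(n^2)}$ possible records, and each determines $M=M_\cJ$ and $V=\spn M$.

\textsl{The rows.} If $i\notin\cJ$ then $a_i\in\Lambda_\cJ$. Since $M$ maximizes $f$, every sublattice of rank $d$ in the projection of $\Lambda_\cJ$ onto $V^\perp$ has determinant at least $s^d$. Apply~\eqref{eq:rm} to this projection scaled by $1/s$, with $R=h\sqrt n/s$. There are only $e^{o(n)}$ possibilities for the projection of $a_i$ onto $V^\perp$.

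\textsl{The columns.} Let $\Gamma=sM^*$, where $M^*\subset V$ is the dual lattice. The primitive sublattices of $\Gamma$ of rank $d$ are the lattices $\Gamma'=\Gamma\cap M'^\perp$, with $M'\subseteq M$ primitive of corank $d$. They satisfy
\[
\det\Gamma'=s^d\det M'/\det M=e^{f(M)-f(M')}\ge1 .
\]
So~\eqref{eq:rm} applies to $\Gamma$, and its nonzero vectors have length at least $1$.

Given $k$, take $M'=M_{\cJ\cup\{k\}}$. The choice of $\cJ$ gives $d+f(M)-f(M')\le\nu$, so $\Gamma'$ has rank at most $\nu$ and determinant at most $e^\nu$. By Minkowski's second theorem, $\spn\Gamma'$ is spanned by at most $\nu$ vectors of $\Gamma$ of length at most $(e\nu)^\nu=n^{o(1)}$. By~\eqref{eq:rm} there are $\exp(n^{o(1)})$ possibilities for $\Gamma'$. The projection of $sb_k$ onto $V$ lies in $\Gamma'$, because $b_k$ is integral and orthogonal to $M'$. It has length at most $sh\sqrt n$, and by packing, $\Gamma'$ has at most $(2sh\sqrt n+1)^\nu$ such vectors. So this projection also has only $e^{o(n)}$ possibilities.

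Add all these projections to the record. There are still $e^{o(n^2)}$ records, and Lemma~\ref{lem:flat} applies to each with $W=V^\perp$.
\end{proof}

To go further we need to measure how far a matrix is from being a twinned shear. Call a row vector \textsl{simple} if it is $0$ or $\pm e_j^T$. A \textsl{frame} is a matrix with simple rows and no zero column. Its columns therefore have disjoint supports. Given two frames, a \textsl{single} is a column $\pm e_j$ of either. A \textsl{twin pair} consists of one column from each, the two being orthogonal and having the same support of size two.

\begin{lemma}\label{lem:frames}
Let $X$ and $Y$ be frames with $n$ rows and at least $n-k$ columns between them, and let $\rank Y^TX\le k$. After deleting at most $19k$ columns, the rest form singles and twin pairs with mutually disjoint supports.
\end{lemma}
\begin{proof}
Form a bipartite multigraph on the columns, with an edge for each coordinate shared by two columns. Different components use disjoint sets of coordinates. Call a component \textsl{null} if $Y^TX$ vanishes on it. In a null component, adjacent vertices are joined at least twice. So if it has $t$ vertices, it uses at least $\max(1,2t-2)\ge t$ coordinates.

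There are at most $k$ other components. If together they have $t$ vertices, they use at most $t+k$ coordinates, and so have at most $t+k$ edges. Deleting at most $2k$ vertices therefore turns them into a forest. Disjoint edges in a forest give a nonsingular submatrix of $Y^TX$, so a maximal set of disjoint edges has at most $k$ members. Delete their endpoints.

Now every component is null, and at least $n-5k$ columns remain. A null component with $t$ vertices is a single, is a twin pair, or uses at least $4t/3$ coordinates. Those of the last kind have at most $15k$ vertices in all, and we delete them.
\end{proof}

A pattern $\fp$ determines four frames,
\[
X'=P_1\mat{I\\ \sigma},\quad Y=P_1\mat{-\sigma^T\\ I},\quad
X=P_2^T\mat{I\\-\tau},\quad Y'=P_2^T\mat{\tau^T\\ I},
\]
with $Y^TX'=Y'^TX=0$. Conversely, any $n\times u$ frames $X,X'$ and $n\times v$ frames $Y,Y'$ with this property, where $u+v=n$ and $u,v\ge n/3$, come from exactly one pattern. This is Lemma~\ref{lem:frames} with $k=0$. The twin pairs give $\sigma$ and $\tau$. The singles, and the half sums and half differences of the twins, give $P_1$ and $P_2$.

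For any $A$ put
\begin{gather*}
\hat A=(P_1L(\sigma))^{-1}A\,(L(\tau)P_2)^{-1},\\
\dfc_\fp(A)=\max\{\rank(AX-X'),\ \rank(A^TY-Y')\}.
\end{gather*}
These two ranks are those of the first $u$ columns and of the last $v$ rows of $\hat A-I$. The \textsl{defect} of $A$ is the minimum of $\dfc_\fp(A)$ over all patterns. An integer matrix has defect zero exactly when it is a twinned shear.

We also need some estimates for linear conditions on $Q^d$. Call a real matrix with $\rho$ rows \textsl{$K$-spread} if it has $K$ nonsingular $\rho\times\rho$ submatrices on disjoint sets of columns. The empty set of rows counts as $K$-spread. Part (a) below is the inequality of Hal\'asz type; compare~\cite{halasz,fjz}.

\begin{lemma}\label{lem:prob}
Let $x$ be uniform on $Q^d$.
\begin{enumerate}
\item[(a)] There are numbers $\gamma_K\to0$ such that $\Pr(Ex=t)\le\gamma_K^\rho$ for every $K$-spread $E$ with $\rho$ rows and every $t$.
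\item[(b)] If the row $\ell$ is not simple, then $\ell x$ lies in a given translate of $Q$ with probability at most $1-q^{-2}$. This remains true when all coordinates are fixed except for one or two, chosen according to $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\phi(y)=q^{-1}\sum_{j\in Q}e^{2\pi ijy}$ and $\gamma_K=\int_0^1|\phi|^K$. The probability is the mean value over $\xi\in\RR^\rho$ of $e^{-2\pi i\xi\cdot t}\prod_j\phi(\xi\cdot Ee_j)$. Take absolute values, keep only the columns of the $K$ submatrices, and apply H\"older's inequality. For the columns of any one nonsingular submatrix, a linear change of variables shows that $\prod_j|\phi(\xi\cdot Ee_j)|^K$ has mean value $\gamma_K^\rho$.

(b) If $c\ne0,\pm1$, then $cQ$ lies in no translate of $Q$. If $c_1c_2\ne0$, then $c_1Q+c_2Q$ has more than $q$ elements.
\end{proof}

\begin{lemma}\label{lem:split}
Let $E$ be a real matrix and $K\ge1$.
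\begin{enumerate}
\item[(a)] One can delete at most $K\rank E$ columns so that, if $\rho$ is the rank of what remains, some $\rho$ rows of $E$ are $K$-spread.
\item[(b)] Let $\cI$ be a maximal $K$-spread set of rows. There is a set $\cJ$ of $K|\cI|$ columns such that each row of $E$ is the sum of a combination of the rows $\cI$, a vector supported on $\cJ$, and a \textsl{sparse part} with fewer than $K$ nonzero entries.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Delete a maximal independent set of the remaining columns, $K$ times over. Each deleted set spans all the columns left at the end. Take $\rho$ rows on which those columns have rank $\rho$.

(b) Let $\cJ$ be the union of the $K$ column sets $\cJ_1,\dots,\cJ_K$ that witness the spread. Given another row, subtract a combination of the rows $\cI$ to make it vanish on $\cJ_i$. Suppose that for every $i$ the result had at least $K$ nonzero entries outside $\cJ$. Then we could enlarge the $\cJ_i$ by distinct columns and add the row to $\cI$, contrary to maximality.
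\end{proof}

Theorem~\ref{thm:stable} says that a nearly full flat consists of matrices of small defect.

\begin{theorem}\label{thm:stable}
There is a constant $C_1=C_1(h)\ge1$ with the following property. If $k\ge1$ and a flat contains at least $q^{n^2/4}e^{-kn}$ members of $\cR$, then each of them has defect at most $C_1k$.
\end{theorem}
\begin{proof}
The defect never exceeds $n$, so we may assume that $k/n$ is below a small constant. Write the flat as $F(A_0,W)$, where $A_0$ is the member in question. Then $u=\dim W$ and $v=n-u$ are at least $n/3$.

Say that a function is \textsl{confined} on a set if each of its entries stays in a fixed translate of $Q$ there. By~\eqref{eq:param}, both $XHY^T$ and $X'HY'^T$ are confined on a set of matrices $H\in Q^{u\times v}$ of density at least $e^{-kn}$. We claim that each of $X,Y,X',Y'$ differs by a matrix of rank $O(k)$ from a nonzero multiple of a matrix with simple rows. The argument uses only that the four have full column rank, so by symmetry it is enough to treat $X$. Fix $K$ with $q\gamma_K\le1/e$.

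Apply Lemma~\ref{lem:split}(b) to $Y$, obtaining $\cI$ and $\cJ$. Let $Y_\cI$ consist of the rows $\cI$ of $Y$, and let $X_1$ be a nonsingular $u\times u$ submatrix of $X$. The linear map $H\mapsto X_1HY_\cI^T$ is $K$-spread with $u|\cI|$ rows, and it takes at most $q^{u|\cI|}$ values on our set. Lemma~\ref{lem:prob}(a) gives $e^{-kn}\le e^{-u|\cI|}$, so $|\cI|\le3k$.

Fix the columns $\cI$ of $XHY^T$ and the columns $\cJ$ of $H$ at their most frequent joint value. This leaves a set of density $e^{-O(kn)}$ on which $XHy$ is confined, for the sparse part $y^T$ of every row of $Y$. The sparse parts span a space of dimension at least $v-(K+1)|\cI|\ge n/4$. So we can list at least $n/(4K)$ of them, each involving a column of $H$ that no earlier one involves. Expose the columns of $H$ in this order. The density is then at most $p^{n/(4K)}$, where
\[
p=\max_{\lambda\ne0,\ t}\ \Pr(\lambda Xz\in t+Q^n),\qquad z\text{ uniform on }Q^u .
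\]
Hence $\lambda Xz$ is confined on a set of density $e^{-O(k)}$, for some $\lambda\ne0$.

Now apply Lemma~\ref{lem:split}(b) to $\lambda X$. As before, the spread set has $O(k)$ rows. So the matrix $X^\circ$ of sparse parts differs from $\lambda X$ by rank $O(k)$, and $X^\circ z$ is confined on a set of density $e^{-O(k)}$. Start with all coordinates unmarked. As long as some row of $X^\circ$ is not simple on the unmarked coordinates, select it and mark its support. By Lemma~\ref{lem:prob}(b) each selection costs a factor $1-q^{-2}$ in density, so there are $O(k)$ selections. Setting the marked columns to zero proves the claim.

Let $X_0,X_0',Y_0,Y_0'$ be the resulting matrices with simple rows. Each has $O(k)$ zero columns. Delete from both $X_0$ and $X_0'$ every column that is zero in either, and do the same for $Y_0$ and $Y_0'$. We now have frames, and by~\eqref{eq:four} the matrix $A_0X_0-\mu X_0'$ has rank $O(k)$ for some $\mu\ne0$.

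A frame has an integer left inverse. So $\mu$ is an eigenvalue of an integer matrix, with multiplicity more than half the order of that matrix. Its algebraic conjugates have the same multiplicity, and therefore $\mu\in\ZZ$. The same argument with $A_0^{-1}$ gives $1/\mu\in\ZZ$. Changing the sign of $X_0'$ if necessary, we have $\rank(A_0X_0-X_0')=O(k)$. Similarly we may take $\rank(A_0^TY_0-Y_0')=O(k)$.

By~\eqref{eq:four} again, $Y_0^TX_0'$ and $Y_0'^TX_0$ have rank $O(k)$. Apply Lemma~\ref{lem:frames} to both pairs. In each pair the surviving columns use exactly as many coordinates as there are columns. So we can fill the $O(k)$ vacant column positions with distinct unit vectors on the unused coordinates. The result is a pattern $\fp$ with $\dfc_\fp(A_0)=O(k)$.
\end{proof}

Theorems~\ref{thm:cover} and~\ref{thm:stable} dispose of defects proportional to $n$. For smaller defects the cover is too expensive, and Theorem~\ref{thm:local} supplies a cheaper one. We will use the fact that there are $e^{O(rn)}$ matrices of a given size at most $n\times n$ with bounded integer entries and rank at most $r$. Indeed, such a matrix is determined by at most $r$ of its rows and $r$ of its columns.

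\begin{theorem}\label{thm:local}
There is a constant $C_2=C_2(h)\ge1$ with the following property. Let $0<\delta<1$, let $1\le m\le n$, and let $\fp$ be a pattern. Apart from at most $q^{uv}e^{-2mn}$ exceptions, the matrices $A\in\cR$ with $\dfc_\fp(A)\le m$ are covered by
\[
\exp\bigl(C_2\lfloor\delta m\rfloor n+O_\delta(m^{4/3}n^{2/3})\bigr)
\]
flats.
\end{theorem}
\begin{proof}
Write
\[
\hat A=\mat{S&Z\\G&T},\qquad \hat A^{-1}=\mat{\tilde S&\tilde Z\\ \tilde G&\tilde T},\qquad D=Z+\tilde Z .
\]
All entries are bounded integers. Up to signed permutations $Z$ and $\tilde Z$ are submatrices of $A$ and $A^{-1}$, so they lie in $Q^{u\times v}$. The matrix $\hat A-U(Z)$ has rank at most $2m$, and hence so does $\hat A^{-1}-U(-Z)$. Call this pair of differences the \textsl{skeleton} of $A$. It amounts to the list $S,G,T,\tilde S,\tilde G,\tilde T,D$. There are $e^{O(mn)}$ skeletons, and $A$ is determined by its skeleton and $Z$.

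\textsl{The exceptions.} Let $K$ be a large constant depending on $\delta$. Call a skeleton \textsl{bad} if $D$ has more than $Kmn$ nonzero entries, or if one of
\begin{equation}\label{eq:eight}
G,\quad \tilde G,\quad S-I,\quad \tilde S-I,\qquad G^T,\quad \tilde G^T,\quad (T-I)^T,\quad(\tilde T-I)^T
\end{equation}
has a $K$-spread set of $\rho>\delta m$ rows.

In the first case at most $q^{uv}\theta^{Kmn}$ matrices $Z$ are possible, since $Z$ and $D-Z$ both lie in $Q^{u\times v}$. For the second case, the blocks of $\hat A\hat A^{-1}=\hat A^{-1}\hat A=I$ show that the skeleton determines $GZ$, $\tilde GZ$, $ZG$ and $Z\tilde G$. They also give
\[
(S-I)Z-Z(\tilde T-I)=SD,\qquad(\tilde S-I)Z-Z(T-I)=-DT .
\]
So if $E$ consists of $\rho$ rows of one of the first four matrices in~\eqref{eq:eight}, then $EZ$ is determined by the skeleton and at most $\rho$ rows of $Z$. It thus has at most $q^{\rho v}$ possible values. If $E$ is $K$-spread, Lemma~\ref{lem:prob}(a) leaves at most $q^{uv}(q\gamma_K)^{\rho v}\le q^{uv}(q\gamma_K)^{\delta mn/3}$ possibilities for $Z$. The last four matrices are treated by transposing. For $K$ large enough, the bad skeletons account for at most $q^{uv}e^{-2mn}$ matrices in all.

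\textsl{The cover.} Suppose that the skeleton is not bad, and put $r=2\lfloor\delta m\rfloor$. Apply Lemma~\ref{lem:split}(a) to the matrices~\eqref{eq:eight}. We obtain sets $\cU\subseteq\{1,\dots,u\}$ and $\cV\subseteq\{u+1,\dots,n\}$, which together omit a set $\cJ$ of at most $16Km$ indices, such that the following four matrices have rank at most $r$:
\begin{center}
the columns $\cU$ of $\hat A-I$ and of $\hat A^{-1}-I$;\quad the rows $\cV$ of $\hat A-I$ and of $\hat A^{-1}-I$.
\end{center}
Record $\cU$, $\cV$ and these four matrices. Let $E$ now denote the first of them. Choose a set $\cI$ of at most $r$ rows on which $E$ attains its rank, and record $\cI$ and those rows of $\hat A$. So far there are $\exp(O(rn)+O_\delta(m\log n))$ possibilities.

Let $b_k$ be column $k$ of $\hat A^{-1}$. For $k\in\cV$ write
\[
b_k=p_k+g_k+e_k,
\]
where $p_k$ is supported on $\cU$ and $g_k$ vanishes on $\cU$. The $g_k$ span a space of dimension at most $|\cJ|+r=O_\delta(m)$. Call $k\in\cV$ \textsl{light} if column $k$ of $D$ has at most $\sqrt{mn}$ nonzero entries, and \textsl{heavy} otherwise. At most $K\sqrt{mn}$ indices are heavy. Put
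\[
\hat W=\RR^{\cU}+\spn\{g_k:k\text{ light}\},
\]
and let $\cK$ be a set of light indices giving a basis of the second summand.

Record $\cK$, the set of heavy indices, and the $\cJ$-part of $b_k$ whenever $k$ is heavy or lies in $\cJ\cup\cK$. The $\cV$-part of every $b_k$ is already known, so the record determines $\hat W$. It also determines every $b_k$ modulo $\hat W$. Indeed, $b_k$ is known for $k\in\cU$, it is congruent to $e_k$ for light $k$, and otherwise it is known outside $\cU$.

Finally, for $k\in\cK$ record $d_k=p_k+(\hat A-I)e_k$. Its $\cV$-part is already known. Its $\cU$-part is that of column $k$ of $D$, and so has at most $\sqrt{mn}$ nonzero entries. From $\hat Ab_k=e_k$ we get
\begin{equation}\label{eq:gk}
\hat Ag_k=-d_k-Ep_k .
\end{equation}
Thus $\hat Ag_k$ is known modulo the column space of $E$. Its entries in $\cI$ are also known, and a vector in that column space is determined by its entries in $\cI$. So $\hat Ag_k$ is known, and the record determines $\hat A$ on $\hat W$.

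The logarithm of the number of choices made in the last two paragraphs is
\[
O_\delta\bigl(\sqrt{mn}\,\log n+m\sqrt{mn}\,\log(en/m)\bigr)=O_\delta(m^{4/3}n^{2/3}).
\]
By Lemma~\ref{lem:flat} the matrices $\hat A$ with a given record lie in one flat. Hence so do the corresponding matrices $A$.
\end{proof}

When the defect is bounded, even the factors $e^{O(n)}$ in $w(\fp)$ matter. Theorem~\ref{thm:small} keeps track of them.

\begin{theorem}\label{thm:small}
Fix $h$ and $m\ge1$. There is $c>0$ such that, for large $n$ and every pattern $\fp$ with $|u-n/2|\le n^{2/3}$, at most $w(\fp)e^{-cn}$ matrices $A\in\cR$ with $\dfc_\fp(A)\le m$ fail to be twinned shears.
\end{theorem}
\begin{proof}
Constants here may depend on $m$. We may assume $P_1=P_2=I$, so that $A=L(\sigma)\hat AL(\tau)$. Follow the previous proof with $\delta=1/(2m)$, which makes $r=0$. There are at most $w(\fp)e^{-n}$ exceptions and $\exp(O(n^{2/3}))$ records. Fix a record that belongs to a matrix $A_0$ which is not a twinned shear. It is enough to show that at most
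\begin{equation}\label{eq:goal}
w(\fp)\,e^{O(n^{2/3})}\,(1-q^{-2})^{n/4}
\end{equation}
matrices have this record.

For each of them, the columns $\cU$ and the rows $\cV$ of $\hat A$ are those of the identity. Let $\alpha\in\cU$ and $\beta\in\cV$. Multiplying out, we find $A_{\alpha\beta}=z_{\alpha\beta}$. We also find $A_{\alpha\alpha}=z_{\alpha\beta}+1$ if $\tau_{\beta\alpha}=1$, and $A_{\beta\beta}=z_{\alpha\beta}+1$ if $\sigma_{\beta\alpha}=1$, and $A_{\beta\alpha}=z_{\alpha\beta}+2$ if both hold. So~\eqref{eq:box} holds on $\cU\times\cV$.

These matrices lie in $F(A_0,W)$ with $W=L(-\tau)\hat W$. Here $\RR^\cU\subseteq\hat W\subseteq\RR^{\cU\cup\cJ}$ and $|\cJ|=O(1)$, so $\dim W=u+O(1)$. The space $A_0W$ contains $L(\sigma)e_\alpha$ for $\alpha\in\cU$, and $W^\perp$ contains $L(\tau)^Te_\beta$ for $\beta\in\cV$. We may therefore take $\cI_1\supseteq\cU$ and $\cI_2\supseteq\cV$ in~\eqref{eq:param}. The matrix $H$ then lies in the box given by~\eqref{eq:box} on $\cU\times\cV$ and by $Q$ elsewhere. This box has $w(\fp)e^{O(n^{2/3})}$ points.

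Let $X,X',Y,Y'$ be the matrices in~\eqref{eq:param}. If all their rows were simple, they would be the frames of a pattern, and~\eqref{eq:four} would make $A_0$ a twinned shear. So one of them has a row $\ell$ that is not simple.

Suppose first that $\ell$ is a row of $X$ or $X'$. For light $\beta$ we have $A_0^{-1}e_\beta=L(-\tau)b_\beta\equiv e_\beta$ modulo $W$. So row $\beta$ of $Y$ equals row $\beta$ of $Y'$, which is the unit vector indexed by $\beta$. By~\eqref{eq:param}, the product of $\ell$ with column $\beta$ of $H$ is confined. By Lemma~\ref{lem:prob}(b), a uniform point of the box meets this condition with probability at most $1-q^{-2}$. (We leave out the at most four $\beta$ for which~\eqref{eq:box} restricts one of the two coordinates used there.) At least $n/4$ columns remain, and they are independent. This gives~\eqref{eq:goal}.

Suppose instead that $\ell$ is a row of $Y$ or $Y'$. All but $O(\sqrt n)$ indices $\alpha\in\cU$ lie outside the supports of the vectors $d_k$, $k\in\cK$. For such $\alpha$, equation~\eqref{eq:gk} with $E=0$ shows that $(\hat A_0y)_\alpha=y_\alpha$ for all $y\in\hat W$. Hence $(A_0x)_\alpha=x_\alpha$ for all $x\in W$. So row $\alpha$ of $X$ equals row $\alpha$ of $X'$, which is the unit vector indexed by $\alpha$. The same argument now applies to the rows of $H$.
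\end{proof}

It remains to count the twinned shears. Call two patterns \textsl{equivalent} if their frames differ by one signed permutation of the columns of both $X$ and $X'$, and another of the columns of both $Y$ and $Y'$. Equivalent patterns have the same $\dfc_\fp$ and the same $w(\fp)$, and each class has $2^nu!\,v!$ members. For given $u$ there are at most $2^n\min(u,v)!$ matchings, so there are at most $(n!)^2e^{O(n)}$ classes. The sum of $w(\fp)$ over the classes is
\begin{equation}\label{eq:sum}
\Sigma=2^n(n!)^2\sum_{n/3\le u\le2n/3}\frac{q^{uv}}{u!\,v!}\sum_{\sigma,\tau}\theta^{|\sigma|+|\tau|}\kappa^{|\sigma\cap\tau|}.
\end{equation}

\begin{lemma}\label{lem:count}
The number of twinned shears in $\cR$ is $(1+o(1))\Sigma$, and $\Sigma$ is asymptotic to the right side of~\eqref{eq:main}.
\end{lemma}
\begin{proof}
Fix $\fp$ and take $Z$ uniformly from the box~\eqref{eq:box}. For fixed $\eta\ne0$ the entries of $Z\eta$ are independent, and all but at most two of them vanish with probability at most $1/q$. So, except with probability $n^{O(1)}q^{-n/3}$, the vector $Z\eta$ has more than eight nonzero entries for every integer vector $\eta$ with $0<\|\eta\|_1\le4$. The same holds for $Z^T$.

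Suppose that $Z$ has these properties and that its twinned shear $A$ also has a pattern $\fp'$. Let $x$ be a column of the frame $X$ of $\fp'$, and write $L(\tau)P_2x=(\zeta,\eta)$. This vector and its image $(\zeta+Z\eta,\eta)$ under $\hat A$ both have $1$-norm at most $4$. Hence $\eta=0$, which says that $x$ is in the span of the frame $X$ of $\fp$. Transposing gives the same conclusion for the frames $Y$. The dimensions add up to $n$ for both patterns, so the spans agree. A frame is determined by its span up to the order and signs of its columns, and $X'=AX$ and $Y'=A^TY$. So $\fp'$ is equivalent to $\fp$, which proves the first claim.

For the second, put $N=n/2$ and $u=N+t$, so that $q^{uv}=q^{n^2/4-t^2}$. We have
\[
\sum_\sigma\theta^{|\sigma|}=u!\,v!\,s_u,\qquad s_u=\sum_p\frac{\theta^p}{p!\,(u-p)!\,(v-p)!}\>.
\]
Fix $t$, and put $j=N-p$ and $x=N/\theta$. Interpret $N!$ by the Gamma function. The ratio $N!/(N-j)!$ is always $O(N^j)$, and it is $(1+o(1))N^je^{-j^2/(2N)}$ for $j=O(\sqrt N)$. The Bessel series
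\[
\sum_j\frac{x^j}{(j+t)!\,(j-t)!}=I_{2|t|}(2\sqrt x)\sim\frac{e^{2\sqrt x}}{(4\pi\sqrt x)^{1/2}}
\]
is concentrated on $j=(1+o(1))\sqrt x$, as the ratios of consecutive terms show. Since $u!\,v!\sim(N!)^2$, we get
\begin{equation}\label{eq:bessel}
u!\,v!\,s_u^2\sim\theta^ne^{-1/\theta}\,\frac{e^{4\sqrt x}}{4\pi\sqrt x}\>,\qquad 4\sqrt x=\sqrt{8n/\theta}.
\end{equation}

Now choose $\sigma$ and $\tau$ independently with weights $\theta^{|\sigma|}$ and $\theta^{|\tau|}$. Their sizes $p$ and $p'$ are $N-O(\sqrt N)$ with probability tending to $1$. Given the sizes, the $i$th factorial moment of $|\sigma\cap\tau|$ is the ratio of falling factorials $(p)_i(p')_i/((u)_i(v)_i)$, which tends to $1$. So $|\sigma\cap\tau|$ is asymptotically Poisson with mean $1$, and the mean of $\kappa^{|\sigma\cap\tau|}$ tends to $e^{\kappa-1}=e^{-1/(4h^2)}$.

Finally, throughout the range of~\eqref{eq:sum} we have $s_u\le s_{\lfloor N\rfloor}$ term by term, and $u!\,v!\le2^{|t|}\lfloor N\rfloor!\,\lceil N\rceil!$. Also $\kappa\le1$. So we may sum over $t$ by dominated convergence. Since $1/\theta=1+1/(2h)$, the result is~\eqref{eq:main}.
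\end{proof}

We can now put the pieces together.

\begin{theorem}\label{thm:main}
Fix $h\ge1$. There is $c>0$ such that, for all large $n$, all but a fraction $e^{-cn}$ of the matrices in $\cR_h(n)$ are twinned shears. The asymptotic formula~\eqref{eq:main} holds.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:count}, it is enough to show that the number of members of $\cR$ with positive defect is exponentially small compared with $\Sigma$. That lemma also gives $\Sigma\ge(n!)^2q^{n^2/4}$ for large $n$, since $2\theta>1$.

By Theorem~\ref{thm:stable}, a flat that contains a member of $\cR$ of defect $m\ge2C_1$ contains fewer than $q^{n^2/4}e^{-mn/(2C_1)}$ members of $\cR$. Take $\delta=1/(8C_1C_2)$ in Theorem~\ref{thm:local}. Then choose $\varepsilon>0$ so small that the number of flats there is at most $e^{mn/(4C_1)}$ whenever $m\le\varepsilon n$.

By Theorem~\ref{thm:cover}, at most $q^{n^2/4}e^{o(n^2)-\varepsilon n^2/(2C_1)}$ members of $\cR$ have defect greater than $\varepsilon n$.

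For $2C_1\le m\le\varepsilon n$, sum over the classes of patterns. The number of members of defect exactly $m$ is at most
\[
(n!)^2e^{O(n)}q^{n^2/4}\bigl(e^{-2mn}+e^{-mn/(4C_1)}\bigr).
\]
For a large enough constant $m_0$, the sum of these bounds over $m\ge m_0$ is at most $e^{-n}\Sigma$.

There remain the positive defects below $m_0$. By Theorem~\ref{thm:small}, the classes with $|u-n/2|\le n^{2/3}$ contribute an exponentially small multiple of $\Sigma$. Counting skeletons shows that any other class contributes at most $e^{O(n)}q^{uv}\le e^{O(n)}q^{n^2/4-n^{4/3}}$ matrices. These classes are negligible too.
\end{proof}

\section{Implications}

The definition in~\cite{source} asks for equal heights, whereas $\cR$ only bounds both by $h$. For $h=1$ there is no difference, and in general there is none asymptotically.

\begin{corollary}
For fixed $h$, the number of $A\in\mathrm{GL}_n(\ZZ)$ such that $A$ and $A^{-1}$ both have height exactly $h$ also satisfies~\eqref{eq:main}.
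\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:twin}, the two heights agree for almost every member of $\cR_h(n)$. For $h\ge2$, formula~\eqref{eq:main} gives $|\cR_{h-1}(n)|=o(|\cR_h(n)|)$.
\end{proof}

Allowing the inverse a larger fixed height does not change the leading term.

\begin{corollary}
For fixed $h'\ge h$, there are $(2h+1)^{n^2/4+o(n^2)}$ matrices in $\mathrm{GL}_n(\ZZ)$ of height at most $h$ whose inverses have height at most $h'$.
\end{corollary}
\begin{proof}
Cover $\cR_{h'}(n)$ by Theorem~\ref{thm:cover}. Each flat contains at most $q^{n^2/4}$ points of $Q^{n\times n}$. Shears give the lower bound.
\end{proof}

We can also describe a typical rhapsodic matrix.

\begin{corollary}\label{cor:typical}
Fix $h$ and choose $A$ uniformly from $\cR_h(n)$. With probability tending to $1$, the following hold.
\begin{enumerate}
\item[(a)] All but $(1+o(1))\sqrt{2n/\theta}$ of the rows can be paired so that paired rows agree, up to an overall sign, in all but at most two positions. The same is true of the columns.
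\item[(b)] The proportion of zero entries is $1/q+o(1)$. In particular, no permutations of the rows and columns bring $A$ to triangular or Hessenberg form.
\item[(c)] The condition number $\|A\|_2\|A^{-1}\|_2$ lies between two positive constant multiples of $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:count}, up to $o(1)$ in total variation we may choose a class with probability $w(\fp)/\Sigma$ and then choose $Z$ uniformly from~\eqref{eq:box}. The proof of that lemma shows that $n-2|\sigma|$ and $n-2|\tau|$ are then $(2+o(1))\sqrt{n/(2\theta)}$ with probability tending to $1$.

If $\sigma_{\beta\alpha}=1$, then rows $\alpha$ and $\beta$ of $L(\sigma)U(Z)L(\tau)$ differ by a row of $[\,\tau\ \ I\,]$. The columns behave similarly, and this gives (a).

Up to sign, all but $O(n^{3/2})$ entries of $A$ are accounted for by four copies of each entry of $Z$. So (b) follows from the law of large numbers and the inequality $1/q<1/2$.

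For (c), a matrix of size at most $n\times n$ with independent, bounded, centred entries has norm $O(\sqrt n)$ with probability tending to $1$~\cite[Theorem 4.4.5]{vershynin}. The mean of $Z$ has norm at most $1$. Hence $\|Z\|_2=O(\sqrt n)$, and the Frobenius norm gives a lower bound of the same order. The matrices $L(\pm\sigma)$ and $L(\pm\tau)$ have norm at most $2$, so $\|A\|_2$ and $\|A^{-1}\|_2$ are both of order $\sqrt n$.
\end{proof}

\section{Concluding Remarks}

The Mandelbrot matrices are sparse and upper Hessenberg, so by Corollary~\ref{cor:typical} they are quite unlike most matrices with rhapsody. Our theorems do not give the asymptotic number of rhapsodic Hessenberg matrices, which are the ones of most interest as companions.

The height has been fixed throughout. The saving in Theorem~\ref{thm:cover} grows very slowly with $n$, and we make no claim about the accuracy of~\eqref{eq:main} at dimensions where one could enumerate by computer. Nor do we know how fast $h$ may grow with $n$ before twinned shears stop being typical. That question lies between the present results and the fixed-dimension counts of~\cite{drs,mauc,browning}.

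\end{document}
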